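\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Mis}{\operatorname{Mis}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On exactly unbiased denoising of piecewise constant images: a phase transition in the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On exactly unbiased denoising}
\institute{}
\maketitle

\begin{abstract}
We ask whether an image can be denoised with no statistical bias. The noise is white and Gaussian with known variance $\sigma^2$, and the estimator must have the correct expectation for every image with at most $k$ flat zones, $k\ge2$ being given. On the $n\times n$ grid, the answer changes at a contrast that does not depend on $n$. If the image has exactly $k$ zones, of at least logarithmic size and with values pairwise $C_k\sigma$ apart, an explicit unbiased estimator has a risk bounded by a constant times $\sigma^2$ times the length of the edges. If all jumps are below $c\sigma$, every unbiased estimator keeps nearly all the noise at every pixel away from the edges and the border. For two large zones with an edge of length $O(n)$, the minimax risk of unbiased estimators thus passes from order $n$ to order $n^2$, while the unconstrained one has order $n$ at every fixed contrast.
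\end{abstract}

\section{Introduction}

When gray levels are physical measurements, a systematic error is worse than a random one, because it survives averaging over repeated acquisitions. With such applications in mind, Deledalle, Papadakis and Salmon \cite{DPS} proposed to debias a restoration algorithm by a least-square fit on the model subspace that it selects. For the anisotropic total-variation (TV) \cite{ROF}, this amounts to averaging the data over the flat zones of the solution. Later works \cite{CLEAR,BBRS} extended the approach to other regularizers.

The bias removed in \cite{DPS} is an error made on noiseless data. It stands in for the statistical bias, the difference between the expected output and the true image, which is hard to handle for nonlinear methods. The risk bounds known for TV \cite{HR,CG,Zhang} and for nonlocal-means \cite{ASW} also allow a statistical bias. This leaves open whether the statistical bias can be removed on the model of piecewise constant images without giving up denoising.

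Results for other models are discouraging. A trade-off between bias and variance is unavoidable in several nonparametric and sparse problems \cite{DSH}. The work closest to ours is that of Jung, Ben-Haim, Hlawatsch and Eldar \cite{Jung} on $S$-sparse vectors of $\RR^N$. They show that an unbiased estimator has risk at least $(N-S-1)\sigma^2e^{-a^2/\sigma^2}$ when the smallest nonzero entry has size $a$. At a fixed signal-to-noise ratio, a fixed fraction of the noise therefore remains.

We show that images behave differently, because their zones are connected. The noise is Gaussian with known variance, and we require a zero bias on all images with at most $k$ zones, whatever their shapes and contrasts.

Our first result (Theorem~\ref{th:high}) is an estimator that meets this requirement on any connected graph of bounded degree. It is a nonlocal mean with signed weights. Suppose that the image has exactly $k$ zones, of at least logarithmic size, whose values are pairwise $a\ge C\sigma$ apart. Then the risk is that of an oracle knowing the zones, up to a factor that can be chosen close to one, plus $C\sigma^2e^{-ca^2/\sigma^2}$ per unit of edge length. No regularity of the edges is needed.

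Our second result (Theorem~\ref{th:low}) is that the condition on the contrast cannot be removed on the planar grid. If the jumps are at most $a\le c\sigma$, any unbiased estimator has variance at least $(1-Ca/\sigma)\sigma^2$ at every pixel with a flat $7\times7$ neighborhood, however large its zone is. The proof joins the pixel to another zone by a thin wire that hides in the noise. A random wire cannot do so, since long planar paths from a known point are detectable at any fixed contrast \cite{ACHZ}. We construct instead a \emph{signed} mixture of wires whose likelihood ratio stays close to one at all scales.

For images with two zones, the two theorems give the order of the minimax risk of unbiased estimators in both regimes (Corollary~\ref{cor}).

\section{Background}

The pixels are the vertices $[N]=\{1,\dots,N\}$ of a connected graph with degrees at most $\Delta\ge2$. The main case is the $n\times n$ grid with four neighbors. We observe
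\[
f=u_0+w,\qquad w\sim\mathcal N(0,\sigma^2\Id),
\]
where $\sigma>0$ is known. The risk of an estimator $\hat u$ is $\EE\|\hat u-u_0\|^2$. A \emph{zone} of an image $u$ is a maximal connected set on which $u$ is constant. We write $\Per(u)$ for the number of pairs of adjacent pixels with different values. For $k\ge2$, let
\[
\Mm_k=\{u\in\RR^N: u\text{ has at most }k\text{ zones}\}.
\]

\begin{example}
A model subspace of the anisotropic TV consists of the images that are constant on each class of a partition $\Pp$ into connected sets \cite{DPS}. Hence $\Mm_k$ is the union of the model subspaces of dimension at most $k$. For any partition $\Pp$, the least-square refit is $\Pi f$, where $\Pi$ is the orthogonal projector
\begin{equation}\label{eq:proj}
\Pi_{ij}=1/|P|\ \text{ if $i$ and $j$ lie in the same class $P\in\Pp$},\qquad \Pi_{ij}=0\ \text{ otherwise}.
\end{equation}
\end{example}

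We use three standard tools.

\paragraph{Splitting the noise} (see, e.g., \cite{Fission}). Let $\eta_1,\dots,\eta_r>0$ sum to one, and draw independent $\xi^j\sim\mathcal N(0,\sigma^2\Id/\eta_j)$. Computing covariances shows that the \emph{copies} $f+\xi^j-\sum_l\eta_l\xi^l$ are independent, with laws $\mathcal N(u_0,\sigma^2\Id/\eta_j)$. An estimator built from copies is randomized. Its conditional expectation given $f$ is not, and has the same mean and no larger variance.

\paragraph{Counting connected sets.} At most $(e\Delta)^m$ connected sets of $m$ pixels contain a given pixel.

\paragraph{Expanders} \cite{HLW}. There are absolute constants $D$ and $\alpha>0$ such that, for every $\nu$, some graph $H_\nu$ on $[\nu]$ has degrees at most $D$ and at least $\alpha|S|$ edges leaving each set $S$ with $|S|\le\nu/2$. If deleting $t$ vertices leaves only components smaller than $\nu/2$, then $\alpha(\nu-t)\le Dt$. So, with $\beta_0=\alpha/(D+\alpha)$,
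\begin{equation}\label{eq:exp}
\text{deleting fewer than $\beta_0\nu$ vertices leaves a component of size at least $\nu/2$.}
\end{equation}

\section{Statistical bias of denoising algorithms}

The following is a statistical counterpart of the weak unbiasedness of \cite{DPS}.

\begin{definition}
An estimator $\hat u$ is \underline{\smash{unbiased on $\Mm_k$}} if, for every $u_0\in\Mm_k$, it is integrable and $\EE[\hat u]=u_0$.
\end{definition}

\paragraph{Examples.} The observation $f$ is unbiased, with risk $N\sigma^2$. The refitted TV is biased already for two pixels, where it applies a hard thresholding to $f_1-f_2$.
\medskip

Our lower bounds rest on Barankin's inequality \cite{Barankin}. Let $\mathcal L(v)$ be the likelihood ratio of $\mathcal N(v,\sigma^2\Id)$ with respect to $\mathcal N(u_0,\sigma^2\Id)$.

\begin{lemma}\label{lem:bar}
Let $\hat u$ be unbiased on $\Mm_k$. Let $\Lambda=\sum_v\mu(v)\mathcal L(v)$ be a nonzero finite combination, with $v\in\Mm_k$ and real coefficients summing to zero. Then, under $u_0$,
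\[
\Var(\hat u_i)\ge\Big(\sum_v\mu(v)v_i\Big)^2\Big/\,\EE[\Lambda^2].
\]
\end{lemma}

\begin{proof}
We have $\EE[\Lambda]=0$ and $\EE[\hat u_i\Lambda]=\sum_v\mu(v)v_i$. Apply the Cauchy--Schwarz inequality. \qed
\end{proof}

Two obstructions follow at once, as for sparse vectors \cite{Jung}. On the grid, let $i$ be a pixel whose $3\times3$ neighborhood lies in one zone, and let $e_i$ be its indicator. If $u_0$ has fewer than $k$ zones, then $u_0+te_i\in\Mm_k$. Taking $\Lambda=\mathcal L(u_0+te_i)-\mathcal L(u_0)$ and $t\to0$ gives $\Var(\hat u_i)\ge\sigma^2$. Next, let $u_0\in\Mm_k$ have a zone of $m$ pixels, not containing $i$, with a jump $h$ to an adjacent zone. Giving it the value of that zone yields an image $v$, and $\Lambda=\mathcal L(v+te_i)-\mathcal L(v)$ gives $\Var(\hat u_i)\ge\sigma^2e^{-mh^2/\sigma^2}$.

To gain a power of $N$ at fixed contrast, we thus need exactly $k$ zones, each of at least logarithmic size. Set $\ell=\lceil\log N\rceil$ and $M=16\Delta\ell$.

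\begin{definition}
The class $\Cc_k(a)$ consists of the images with exactly $k$ zones, each of at least $M$ pixels, whose $k$ values are pairwise at distance at least $a$.
\end{definition}

\section{Debiasing at high contrast}

Fix $\eta\in(0,1/3]$. In this section, $c$ and $C$ denote positive constants that depend only on $(k,\Delta,\eta)$ and may change from line to line.

\begin{theorem}\label{th:high}
If $a\ge C\sigma$, there is an estimator $\tilde u$, depending only on the graph and on $(k,a,\sigma,\eta)$, with the following properties.
\begin{enumerate}
\item[(i)] It is unbiased on $\Mm_k$, and $\Var(\tilde u_i)\le C\sigma^2$ for all $u_0\in\Mm_k$ and all $i$.
\item[(ii)] For all $u_0\in\Cc_k(a)$,
\[
\EE\|\tilde u-u_0\|^2\le\sigma^2\Big(\frac{k}{1-2\eta}+Ce^{-ca^2/\sigma^2}\Per(u_0)\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) assumes nothing about the contrast or the size of the zones. When $a$ is a large multiple of $\sigma\sqrt{\log N}$, the last term in (ii) is negligible. The remaining term is, up to the factor $1/(1-2\eta)$, the risk $k\sigma^2$ of averaging over the true zones.

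In the rest of the section we write $u$ for $u_0$, set $\kappa=a^2/\sigma^2$, and assume $\kappa\ge C$. For $u\in\Cc_k(a)$, let $r_i\ge1$ be the minimum of $\ell$ and of the graph distance from $i$ to the complement of its zone. For $r<\ell$, at most $2\Per(u)\Delta^{r-1}$ pixels have $r_i=r$. Since $N\le e^\ell$ and $\Per(u)\ge1$,
\begin{equation}\label{eq:sum}
\sum_ie^{-c\kappa r_i}\le2\Per(u)\sum_{r\ge1}\Delta^{r-1}e^{-c\kappa r}+Ne^{-c\kappa\ell}\le Ce^{-c\kappa}\Per(u).
\end{equation}

\subsection{Signed weights}

An ideal nonlocal filter gives weight one to the pairs of pixels in the same zone and weight zero to the others \cite{ASW}. The next proposition achieves the second property exactly in expectation. The weights must then be allowed to be negative.

\begin{proposition}\label{prop:g}
From a copy of variance $\sigma^2/\eta$, one can compute for each pair $i\ne j$ a bounded randomized statistic $g=g_{ij}$ such that:
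\begin{enumerate}
\item[(a)] if $u\in\Mm_k$ and $u_i\ne u_j$, then $\EE[g]=0$ and $(u_i-u_j)^2\,\EE[g^2]\le C\sigma^2$;
\item[(b)] $\EE[(1-g)^2]\le2$ for every $u\in\RR^N$;
\item[(c)] if $u\in\Cc_k(a)$ and $u_i=u_j$, then $\EE[(1-g)^2]\le e^{-c\kappa r_i}+e^{-c\kappa r_j}$.
\end{enumerate}
\end{proposition}

The idea is to deduce the equality $u_i=u_j$ from a list of statements of the form $u_x\ne u_{x'}$. Each such statement can be represented by a statistic whose mean is zero when the statement is false. Products of statistics of this kind are used in \cite{Jung} for sparse vectors. A single product would be spoiled by a single noisy pixel, so we sum products over the branches of a fault-tolerant decision tree. This simulation of an ideal test by a signed combination of noisy outcomes is similar in spirit to probabilistic error cancellation \cite{TBG}.

Let $K=k(D+3)$. Split the given copy into $f^1$, $f^2$ and $K$ test copies, all of variance $s^2=(K+2)\sigma^2/\eta$. Let $b=a/16$. A pixel is \emph{noisy} in a copy if its noise exceeds $b$ in absolute value, and \emph{clean} otherwise. Unspecified choices below follow a fixed measurable rule.

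\paragraph{Step 1: gray levels.} Find connected sets $U_1,\dots,U_k$ of $M$ pixels and reals $t_1,\dots,t_k$, pairwise at distance at least $a$, such that $|f^1_x-t_q|\le b$ for at least $3M/4$ pixels $x$ of each $U_q$.

\paragraph{Step 2: labels and scale.} Give the label $q$ to the pixels with $|f^2_x-t_q|\le3b$. A pixel has at most one label. Check that, for each $q$, the set $U_q'$ of pixels of $U_q$ with label $q$ has at least $M/4$ elements. Call $m\in[\ell]$ \emph{admissible} if $|f^2_i-f^2_j|\le a\sqrt m$ and if one same label is carried by more than half of every connected set of $m$ pixels that contains $i$ or $j$. Let $m^*$ be the largest admissible integer and $q^*$ its label. If Step~1 or the check fails, or if no integer is admissible, set $m^*=0$ and $g=0$.

\paragraph{Step 3: decision tree.} Let $m=m^*\ge1$ and $\nu=4\Delta m\le M/4$. For each $q$, draw \emph{witnesses} $x_q(1),\dots,x_q(\nu)$ from $U'_q$, uniformly without replacement. We call $z\in[\nu]$ a \emph{position}. Let $\mathcal F$ be the $\sigma$-field generated by $f^1$, $f^2$ and the witnesses. Given $\mathcal F$, the following algorithm is a fixed binary tree, in which each comparison of two pixels has the two possible answers ``different'' and ``unknown''.

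\medskip
\noindent\textbf{Algorithm 1} Certifying that $u_i=u_j$.
\begin{enumerate}
\item[A.] Compare each pair of witnesses $x_q(z)$, $x_{q'}(z')$ with $q\ne q'$ and with $z,z'$ equal or adjacent in $H_\nu$. A position is \emph{good} if all these comparisons involving its witnesses answer ``different''. Choose a set $S$ of at least $\nu/2$ good positions that is connected in $H_\nu$. Reject if there is none.
\item[B.] To \emph{examine} a pixel, take a position $z\in S$ not used by a previous examination, and compare the pixel with $x_q(z)$ for all $q\ne q^*$. The pixel is \emph{confirmed} if all the answers are ``different'', and \emph{unconfirmed} otherwise. Examine $i$. Then, as long as an unconfirmed pixel has an unexamined neighbor, examine this neighbor. Reject as soon as $m$ pixels are unconfirmed.
\item[C.] Repeat B afresh from $j$, with new positions. Accept if there was no rejection.
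\end{enumerate}

Each of B and C examines at most $1+\Delta(m-1)\le\nu/4$ pixels, so $S$ has enough positions. Along a branch, there are at most $K'm$ comparisons, where $K'$ depends only on $(k,\Delta)$. Each pixel is used at most $(k-1)(D+1)+1+2(k-1)\le K$ times.

\paragraph{Step 4: signed sum.} At the $r$-th use of a pixel along a branch, read it in the $r$-th test copy. A comparison of $x$ and $x'$ then gives a difference $y\sim\mathcal N(u_x-u_{x'},2s^2)$, and these differences are independent along each branch. Let $\psi(y)=1$ if $|y|$ exceeds the median of $|\mathcal N(0,2s^2)|$, and $\psi(y)=-1$ otherwise. Assign the weight $\psi(y)$ to the answer ``different'' and $1-\psi(y)$ to ``unknown''. The weight of a leaf is the product of the weights along its branch. We define $g$ as the total weight of the accepting leaves.

The two weights at a node sum to one, and their absolute values sum to at most three. Hence $1-g$ is the total weight of the rejecting leaves, and
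\begin{equation}\label{eq:crude}
\max(|g|,|1-g|)\le3^{K'm^*}.
\end{equation}
The proof of the proposition requires three lemmas.

\begin{lemma}\label{lem:sound}
If $u\in\Mm_k$ and $u_i\ne u_j$, then $\EE[g\mid\mathcal F]=0$.
\end{lemma}

\begin{proof}
Suppose that, on some accepting branch, every answer ``different'' is true of $u$. The $k$ witnesses at a position of $S$ then have distinct values. So $u$ takes exactly $k$ values, each on a single zone. If $z,z'\in S$ are adjacent, the value at $x_q(z')$ differs from those at $x_{q'}(z)$ for all $q'\ne q$, and hence equals that at $x_q(z)$. As $S$ is connected, all the $x_q(z)$, $z\in S$, lie in one zone $Z_q$. Thus $|Z_q|\ge\nu/2\ge m$, and the confirmed pixels lie in $Z_{q^*}$.

Let $V$ be the set of unconfirmed pixels in B. We have $|V|<m$, and all outer neighbors of $V$ are confirmed. A zone $Z_q$ with $q\ne q^*$ is connected and contains none of these neighbors. If it met $V$, it would lie inside $V$, which its size forbids. So $i\in Z_{q^*}$, whether or not it is confirmed. Likewise $j\in Z_{q^*}$, a contradiction.

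Every accepting branch therefore contains an answer ``different'' for two pixels of equal value. The corresponding factor $\psi(y)$ has mean zero and is independent of the other factors of the branch. \qed
\end{proof}

Let $\delta=e^{-c\kappa}$ bound both the probability that a given pixel is noisy and the probability that $\psi(y)=-1$ when $|\EE y|\ge a/2$. Let $\mathcal A_m$ be the event that some connected set of $m$ pixels containing $i$ or $j$ has at least $m/4$ pixels noisy in $f^2$. A union bound gives
\begin{equation}\label{eq:A}
\PP(\mathcal A_m)\le2(2e\Delta)^m\delta^{m/4}.
\end{equation}

\begin{lemma}\label{lem:scale}
For every $u\in\RR^N$ and $m\in[\ell]$, we have $\EE[(1-g)^2\,1_{m^*=m}]\le e^{-c\kappa m}$.
\end{lemma}

\begin{proof}
Here ``noisy'' and ``clean'' refer to $f^2$. Let $\beta=\min(1/8,\beta_0/(D+1))$, and let $\mathcal W_m$ be the event that $m^*=m$ and at least $t=\lceil\beta m\rceil$ witnesses are noisy. Given $f^1$, any $t$ pixels of $\bigcup_qU_q$ are all noisy with probability at most $\delta^t$. Given also $f^2$, with $m^*=m$, they are all drawn with probability at most $(4\nu/M)^t$. Hence
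\[
\PP(\mathcal W_m)\le\binom{kM}{t}\Big(\frac{4\nu\delta}{M}\Big)^t\le\Big(\frac{4ek\nu\delta}{t}\Big)^t\le C^m\delta^{\beta m}.
\]

Call a comparison \emph{clear} if it involves two clean pixels with different labels. A clean pixel with label $q$ satisfies $|u_x-t_q|\le a/4$, so a clear comparison has $|\EE y|\ge a/2$. Suppose that $m^*=m$ and that neither $\mathcal A_m$ nor $\mathcal W_m$ occurs. We claim that on each rejecting branch at least $\beta m$ clear comparisons answer ``unknown''.

If the rejection occurs in A, at least $\beta_0\nu$ positions are not good, by \eqref{eq:exp}. A noisy witness takes part in the comparisons of at most $D+1$ positions. So at least $\beta_0\nu/2$ positions are not good and have only clear comparisons. As a comparison concerns at most two positions, we get at least $\beta_0\nu/4\ge\beta m$ answers as claimed.

If the rejection occurs in B or C, the $m$ unconfirmed pixels form a connected set containing $i$ or $j$. More than $m/2$ of them have the label $q^*$, and fewer than $m/4$ are noisy. They were examined at distinct positions, of which fewer than $m/8$ hold a noisy witness. So more than $m/8\ge\beta m$ of them were examined by clear comparisons only. This proves the claim.

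Now $\psi^2=1$, and $\EE[(1-\psi)^2]$ is at most $4$ in general and at most $4\delta$ for a clear comparison. Given $\mathcal F$, the weight of a rejecting leaf thus has second moment at most $4^{K'm}\delta^{\beta m}$. There are at most $2^{K'm}$ leaves, so $\EE[(1-g)^2\mid\mathcal F]\le16^{K'm}\delta^{\beta m}$ by the triangle inequality in $L^2$. Using \eqref{eq:crude} on the excluded events, we obtain
\[
\EE[(1-g)^2\,1_{m^*=m}]\le16^{K'm}\delta^{\beta m}+9^{K'm}\big(\PP(\mathcal A_m)+\PP(\mathcal W_m)\big)\le(C\delta^\beta)^m.
\]
This is at most $e^{-c\kappa m}$ for $\kappa\ge C$. \qed
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $u\in\Cc_k(a)$. There is an event $\mathcal G$, not depending on $(i,j)$, with $\PP(\mathcal G^c)\le e^{-c\kappa\ell}$, on which Step~1 and the check of Step~2 succeed and the zones can be numbered so that every pixel of $Z_q$ clean in $f^2$ has the label $q$. Moreover, if $u_i=u_j$ (possibly $i=j$) and $r=\min(r_i,r_j)$, then $\PP(m^*<r)\le e^{-c\kappa r}$.
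\end{lemma}

\begin{proof}
Except with probability $N(2e\Delta)^M\delta^{M/4}$, every connected set of $M$ pixels has fewer than $M/4$ pixels noisy in $f^1$. The true values, with connected subsets of the zones, then solve Step~1. Whichever solution is chosen, more than $M/2$ pixels of $U_q$ satisfy $|u_x-t_q|\le2b$. Since $4b<a$, they lie in one zone $Z_q$, and different $q$ give different zones. A pixel of $Z_q$ that is clean in $f^2$ has the label $q$. So the check succeeds unless some $U_q$ has $M/4$ pixels noisy in $f^2$, which has probability at most $k2^M\delta^{M/4}$. As $N\le e^\ell$, the first assertion follows.

A connected set of $r$ pixels containing $i$ or $j$ lies in their common zone. So $r$ is admissible on $\mathcal G\setminus\mathcal A_r$ unless $|f^2_i-f^2_j|>a\sqrt r$. We conclude with \eqref{eq:A} and the Gaussian tail bound. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:g}]
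Since $g=0$ when $m^*=0$, summing Lemma~\ref{lem:scale} over $m$ gives (b). For (c), let $r=\min(r_i,r_j)$. By \eqref{eq:crude} and Lemmas~\ref{lem:scale} and~\ref{lem:pilot},
\[
\EE[(1-g)^2]\le9^{K'r}e^{-c\kappa r}+\sum_{m\ge r}e^{-c\kappa m},
\]
which is at most $e^{-c\kappa r}$ for a smaller $c$.

For (a), let $h=u_i-u_j\ne0$. Lemma~\ref{lem:sound} gives $\EE[g]=0$ and also $\EE[g^2\mid\mathcal F]\le\EE[(1-g)^2\mid\mathcal F]$. Let $m_0=h^2/(4a^2)$. By Lemma~\ref{lem:scale}, the event $m^*\ge m_0$ contributes at most $2e^{-ch^2/\sigma^2}$ to $\EE[g^2]$. On the event $1\le m^*<m_0$ we have $|f^2_i-f^2_j|<|h|/2$, which has probability at most $2e^{-ch^2/\sigma^2}$. On that event, $g^2\le9^{K'm_0}\le e^{Ch^2/(\kappa\sigma^2)}$. For $\kappa\ge C$ we get $\EE[g^2]\le Ce^{-ch^2/\sigma^2}$, and so $h^2\EE[g^2]\le C\sigma^2$. \qed
\end{proof}

\subsection{Debiasing algorithm}

Split $f$ into three independent copies. The first, of variance $\sigma^2/\eta$, is used to compute a partition $\Pp$ by any method, with projector $\Pi$ as in \eqref{eq:proj}. The second, of the same variance, gives the weights $g_{ij}$, and we set $g_{ii}=1$. The third is $f^\circ=u+w^\circ$, of variance $\sigma^2/(1-2\eta)$. We define
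\begin{equation}\label{eq:est}
\tilde u_i=\sum_j\Pi_{ij}\big(g_{ij}f^\circ_j+(1-g_{ij})f^\circ_i\big).
\end{equation}
When all the weights equal one, this is the refit $\Pi f^\circ$. We measure the quality of the partition by $\Mis(\Pp)=\sum_{i,j}\Pi_{ij}1_{u_i\ne u_j}$.

\begin{proposition}\label{prop:any}
However $\Pp$ is computed, the estimator \eqref{eq:est} satisfies part (i) of Theorem~\ref{th:high}. For $u\in\Cc_k(a)$,
\[
\big(\EE\|\tilde u-u\|^2\big)^{1/2}\le\sigma\Big(\frac{\EE|\Pp|}{1-2\eta}\Big)^{1/2}+C\sigma\big(e^{-c\kappa}\Per(u)+\EE\Mis(\Pp)\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
The rows of $\Pi$ sum to one, so
\[
\tilde u_i-u_i=(\Pi w^\circ)_i+\sum_j\Pi_{ij}d_{ij},\qquad d_{ij}=(1-g_{ij})(w^\circ_i-w^\circ_j)+g_{ij}(u_j-u_i).
\]
Recall that $\Pi$, $g$ and $w^\circ$ are independent. For $u\in\Mm_k$, Proposition~\ref{prop:g} gives $\EE[d_{ij}]=0$ and
\[
\EE[d_{ij}^2]\le6\sigma^2\EE[(1-g_{ij})^2]+(u_i-u_j)^2\EE[g_{ij}^2]\le C\sigma^2.
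\]
By Jensen's inequality, $\EE(\sum_j\Pi_{ij}d_{ij})^2\le\sum_j\EE[\Pi_{ij}]\,\EE[d_{ij}^2]$. This proves (i). If $u\in\Cc_k(a)$ and $u_i=u_j$, then $\EE[d_{ij}^2]\le6\sigma^2(e^{-c\kappa r_i}+e^{-c\kappa r_j})$. Since $\Pi$ is doubly stochastic, \eqref{eq:sum} yields
\[
\sum_{i,j}\EE[\Pi_{ij}]\,\EE[d_{ij}^2]\le C\sigma^2\big(e^{-c\kappa}\Per(u)+\EE\Mis(\Pp)\big).
\]
Finally $\EE\|\Pi w^\circ\|^2=\sigma^2\EE|\Pp|/(1-2\eta)$, and the triangle inequality concludes. \qed
\end{proof}

\begin{remark}
One may take for $\Pp$ the zones of a TV solution. The identity $\sum_{i,j}\Pi_{ij}(u_i-u_j)^2=2\|u-\Pi u\|^2$ gives $\Mis(\Pp)\le2\|u-\Pi u\|^2/a^2$ on $\Cc_k(a)$. The error $u-\Pi u$ due to a wrong model subspace, which refitting leaves untouched, is thus converted into variance.
\end{remark}

\begin{proof}[Theorem \ref{th:high}]
It remains to choose $\Pp$. On the first copy, split as before, run Step~1 once and Step~2 for each pixel $i$ with $j=i$. Put $i$ in the class $q^*$, or in the class $1$ if $m^*=0$. Then $|\Pp|\le k$.

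Suppose that $\mathcal G$ holds, that $i\in Z_q$, that $m^*=m\ge1$ and that $\mathcal A_m$ does not hold. Some connected set of $m$ pixels of $Z_q$ contains $i$, and more than three quarters of it have the label $q$. Hence $q^*=q$. So the probability that $\mathcal G$ holds and $i$ is misclassified is at most $\PP(m^*<r_i)+\sum_{m\ge r_i}\PP(\mathcal A_m)\le e^{-c\kappa r_i}$.

On $\mathcal G$, $\Mis(\Pp)$ is at most twice the number of misclassified pixels, and it never exceeds $N$. By \eqref{eq:sum}, $\EE\Mis(\Pp)\le Ce^{-c\kappa}\Per(u)$. We square the bound of Proposition~\ref{prop:any}. Since $\Per(u)\ge1$, the cross term is at most $C\sigma^2e^{-c\kappa/2}\Per(u)$, and (ii) follows. \qed
\end{proof}

\section{Debiasing at low contrast}

From now on the graph is the $n\times n$ grid. In this section, $c$ and $C$ are absolute constants.

\begin{theorem}\label{th:low}
Let $u_0\in\Mm_k$ be non-constant, with adjacent pixels differing by at most $a\le c\sigma$. If $\hat u$ is unbiased on $\Mm_k$, then
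\[
\Var(\hat u_i)\ge(1-Ca/\sigma)\,\sigma^2
\]
for every pixel $i$ whose centered $7\times7$ neighborhood lies in the grid and in one zone. In particular,
\[
\EE\|\hat u-u_0\|^2\ge(1-Ca/\sigma)\,\sigma^2\big(N-12n-42\Per(u_0)\big).
\]
\end{theorem}

\subsection{Signed measures on planar paths}

Let $B$ be a large absolute integer, fixed below. We view the sites of a lattice $[B^H]^2$, $H\ge0$, as unit squares. The \emph{type} of a self-avoiding path $\gamma$ at one of its sites is the set of sides of that site that it crosses. Suppose that a random variable $L_{v,\tau}$ is given for each site $v$ and each type $\tau$, and that the families attached to different sites are independent. Let $L_\gamma$ be the product of these variables along $\gamma$.

\begin{proposition}\label{prop:path}
Assume that $\EE[L_{v,\tau}]=1$ and $\Var(L_{v,\tau})\le\varepsilon^2$ for all $v$ and $\tau$, where $\varepsilon\le1/(8B^4)$. Then, for every $H$ and any two sites, there is a signed measure $\mu$ of total mass one on the self-avoiding paths joining them such that
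\[
\Big\|\sum_\gamma\mu(\gamma)L_\gamma\Big\|_{L^2}\le1+C\varepsilon.
\]
\end{proposition}

When the variables do not depend on the type and have variance $\varepsilon^2$, the squared norm is $\sum_{\gamma,\gamma'}\mu(\gamma)\mu(\gamma')(1+\varepsilon^2)^{|\gamma\cap\gamma'|}$. In dimension three, Benjamini, Pemantle and Peres \cite{BPP} built probability measures on long paths for which this sum is bounded, and their method is used for detection in \cite{ACHZ}. No such probability measure exists in the plane, where the mean number of intersections grows at least logarithmically with the distance.

Signs help because three parallel paths cover, away from their ends, the same sites as a single path that goes forth, back and forth again. Giving the weight $1/2$ to each of the former and $-1/2$ to the latter leaves a total mass of one and no first-order trace. We apply this cancellation at every scale.

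A \emph{route} is a self-avoiding path in the array $[B]^2$. Let $I=\{5,\dots,B-4\}$, and number the cells along each side of the array from left to right or from bottom to top. The \emph{gate} of a cell $p\in I$ of a side is the $3\times3$ square of cells adjacent to that side whose outer middle cell is $p$.

\begin{lemma}\label{lem:route}
Take cells $p,p'\in I$ on two different sides. There are four routes $R_1,\dots,R_4$ from $p$ to $p'$ such that, outside the two gates, each pair (cell, type) occurs in $R_4$ as many times as in $R_1$, $R_2$ and $R_3$ together.
\end{lemma}

\begin{proof}
The symmetries of the square preserve $I$. So we may assume that $p$ is on the left side, and that $p'$ is either on the top side, or on the right side with $p'\ge p$. For $j\in\{-1,0,1\}$, lane $j$ starts at $(3,p+j)$. In the first case, it goes right to the column $p'-j$ and then up to $(p'-j,B-2)$. In the second case, it goes right to the column $6-j$, up to the row $p'+j$, and right to $(B-2,p'+j)$.

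The lanes are parts of the translates by $j(-1,1)$ of one up-right path, so they are disjoint. They meet the gates only at their ends, and in each gate the end of lane $0$ is adjacent to the other two. Each of $R_1,R_2,R_3$ follows one lane. The route $R_4$ follows lane $-1$, then lane $0$ backward, then lane $1$. All four are joined to $p$ through the second column, and to $p'$ in the same way inside its gate. \qed
\end{proof}

A \emph{kernel} is a family $X(p,p')$ of square-integrable random variables indexed by two finite sets, which may be singletons. Writing $\avg$ for a uniform average and $z=(p,p')$, we set
\[
\tn X^4=\avg_{z,z'}\big(\EE[X(z)X(z')]\big)^2,\qquad(X\circ Y)(p,p')=\avg_qX(p,q)Y(q,p').
\]
The quantity $\tn X$ is the Schatten $4$-norm of the operator $A_X:\varphi\mapsto\avg_z\varphi(z)X(z)$. It is therefore a norm. It is invariant under exchanging the two indices, and it is the $L^2$ norm when $X$ does not depend on them.

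\begin{lemma}\label{lem:norm}
(a) If $X$ and $Y$ are independent, then $\tn{X\circ Y}\le\tn X\,\tn Y$.

(b) Split the index set of $X$ into blocks of equal size, on each of which $X$ has norm at most $\rho$. Suppose that, for all but a fraction $\phi\le1$ of the ordered pairs of blocks, the variables of the two blocks are orthogonal. Then $\tn X\le\phi^{1/4}\rho$.
\end{lemma}

\begin{proof}
For (a), independence gives
\[
\EE[(X\circ Y)(p,p')\,(X\circ Y)(\tilde p,\tilde p')]=\avg_{q,\tilde q}\EE[X(p,q)X(\tilde p,\tilde q)]\;\EE[Y(q,p')Y(\tilde q,\tilde p')].
\]
Apply the Cauchy--Schwarz inequality in $(q,\tilde q)$ and average over the other indices. For (b), $\tn X^4$ is the average, over pairs of blocks with operators $A$ and $A'$, of $\|A^*A'\|_{\mathrm{HS}}^2=\mathrm{tr}(AA^*A'A'^*)$. This term vanishes for orthogonal blocks and is always at most $\rho^4$. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:path}]
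Divide the lattice recursively into \emph{tiles}. A tile of level $0$ is a site, and a tile of level $r+1$ is a $B\times B$ array of tiles of level $r$. Each side of a tile of level $r$ has \emph{ports} indexed by $I^r$. At level $0$ the only port is the side itself. At level $r+1$, the port $(p_1,\bar p)$ is the port $\bar p$ of the subtile numbered $p_1$ along that side. Adjacent tiles of the same level have matching ports.

\emph{Crossing a tile.} For each tile $T$ and each pair $\tau$ of its sides, we build a kernel $L_{T,\tau}(p,p')$. It is a combination, with coefficients summing to one, of the $L_\gamma$ for self-avoiding paths in $T$ that enter at the port $p$ of one side and leave at the port $p'$ of the other. We build it for one direction of crossing and use its transpose for the opposite direction. At level $0$ it is $L_{v,\tau}$.

For a route $R$ of subtiles that crosses $T$, let $L_R$ be the composition, by $\circ$, of the kernels of its successive subtiles. Paths in distinct subtiles concatenate into self-avoiding paths, so $L_R$ is again a combination with coefficients summing to one. On the block of ports with leading digits $(p_1,p_1')$, we use the routes of Lemma~\ref{lem:route} and set
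\begin{equation}\label{eq:rec}
L_{T,\tau}=\tfrac12\big(L_{R_1}+L_{R_2}+L_{R_3}-L_{R_4}\big).
\end{equation}

Let $\varepsilon_r$ be the maximum of $\tn{L_{T,\tau}-1}$ at level $r$, so that $\varepsilon_0\le\varepsilon$. Assume that $\varepsilon_r\le\varepsilon$. Write each kernel of level $r$ as $1+X$, where $X$ has mean zero, and expand \eqref{eq:rec}. The constant term is $1$. By Lemma~\ref{lem:norm}(a), the terms with at least two factors $X$ have, on each block, total norm at most
\[
2\big((1+\varepsilon_r)^{B^2}-1-B^2\varepsilon_r\big)\le2B^4\varepsilon_r^2.
\]
By Lemma~\ref{lem:norm}(b) with $\phi=1$, the same bound holds on the whole index set.

Consider a term with a single factor $X$, coming from a subtile outside the gates. It is the average of $X$ over both its ports, which depends only on the subtile and the type. These terms cancel by Lemma~\ref{lem:route}. What remains is $Y+Y'$, where $Y$ collects the terms from the entrance gate and $Y'$ those from the exit gate.

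On each block, $Y$ has at most $36$ terms with coefficients $\pm1/2$, so its norm there is at most $18\varepsilon_r$. It has mean zero and depends only on the sites of the entrance gate. Two blocks whose digits $p_1$ differ by at least three have disjoint entrance gates, and are thus orthogonal. Lemma~\ref{lem:norm}(b) gives $\tn Y\le18(5/|I|)^{1/4}\varepsilon_r$, and likewise for $Y'$. We now fix $B$ so that $36(5/(B-8))^{1/4}\le1/4$. Then
\[
\varepsilon_{r+1}\le\varepsilon_r/4+2B^4\varepsilon_r^2\le\varepsilon_r/2,
\]
and by induction $\varepsilon_r\le2^{-r}\varepsilon$.

\emph{Leaving a site.} For a site $v$, a tile $T$ containing it and a side of $T$, we build a kernel $F(p)$. It is a combination, with coefficients summing to one, of the $L_\gamma$ for self-avoiding paths in $T$ from $v$ to the port $p$ of that side. At level $0$ it is one of the $L_{v,\tau}$, of norm at most $1+\varepsilon$. At level $r+1$, for each leading digit $p_1$, choose any route from the subtile containing $v$ to the subtile $p_1$ of the side. Compose the kernel $F$ of the first subtile with the crossing kernels of the others. By Lemma~\ref{lem:norm}, the largest norm grows by a factor at most $(1+\varepsilon_r)^{B^2}$. Hence $\tn F\le(1+\varepsilon)e^{2B^2\varepsilon}$ at all levels.

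\emph{Joining two sites.} If the sites coincide, the trivial path suffices. Otherwise they lie in different subtiles of the smallest tile containing both. Choose a route between these subtiles. Compose the two kernels $F$ at its ends with the crossing kernels in between. The result has no free index and has the form $\sum_\gamma\mu(\gamma)L_\gamma$, with $\mu$ of mass one. Its $L^2$ norm is at most $(1+\varepsilon)^{2+B^2}e^{4B^2\varepsilon}\le1+C\varepsilon$. \qed
\end{proof}

\subsection{Drawing the paths in the image}

We now turn the paths into images that stay in $\Mm_k$.

\begin{proof}[Theorem \ref{th:low}]
Let $Z$ be the zone of $i$. Enlarge the $7\times7$ neighborhood of $i$ by adding alternately a row and a column, until the grid is filled. Let $Q$ be the last rectangle of this sequence that lies in $Z$. Some pixel of $Q$ is adjacent to another zone $Z'$. We choose this pixel and $Z'$ so that the pixel is not a corner of $Q$, if this is possible. Up to a symmetry and a translation, $Q=[n_1]\times[n_2]$ with $|n_1-n_2|\le1$, the chosen pixel is $(1,y_0)$, and $(0,y_0)\in Z'$. Moreover $i\in[4,n_1-3]\times[4,n_2-3]$. Let $h$ be the value on $Z'$ minus the value on $Z$, so that $0<|h|\le a$.

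\emph{The wires.} List the integers of $[4,n_1-3]$ with the parity of the first coordinate of $i$, and do the same for the second coordinate. The lengths of the two lists differ by at most one. Let $B^H$ be the largest power of $B$ not exceeding the smaller length. Cut each list into $B^H$ nonempty groups of at most $B$ consecutive terms. Keep one term per group, including the coordinates of $i$. This gives a $B^H\times B^H$ lattice of pixels that contains $i$. Its spacings lie between $2$ and $4B$, and it comes within $4B$ of each side of $Q$.

Choose a site $(x_1,y_1)$ in its first column with $|y_1-y_0|\le4B$. The \emph{stem} goes from $(1,y_0)$ to $(2,y_0)$, along the second column to $(2,y_1)$, and along a row to $(x_1-1,y_1)$. It has at most $10B$ pixels. For a self-avoiding lattice path $\gamma$ from $(x_1,y_1)$ to $i$, the \emph{wire} $W_\gamma$ is the stem followed by $\gamma$, drawn with straight segments of pixels.

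\emph{The wires respect the model.} We claim that $u_0+h1_W\in\Mm_k$ for every initial portion $W$ of a wire. The set $Z'\cup W$ is connected, and the new image is constant on it. So it suffices to show that $Z\setminus W$ is connected. We remove the pixels of $W$ in order, and check each time that the remaining neighbors in $Z$ of the removed pixel stay connected.

Take first a pixel in the interior of $Q$. The spacings are at least two. So, among the eight pixels around it, only its predecessor and possibly the one before have been removed. These are consecutive on the ring of eight, and the rest of the ring is connected.

If $(1,y_0)$ is not a corner, it is the only pixel of the wire on the border of $Q$, and its three neighbors in $Z$ are joined through the second column. Suppose now that it is a corner, say $y_0=1$. By the choice of this pixel, $(2,0)$ and $(3,0)$ lie in $Z$ unless the row $0$ is outside the grid. The neighbors in $Z$ of $(1,1)$ are then joined through the second column, and the remaining neighbors of $(2,1)$ through the third. All later pixels are interior. This proves the claim.

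\emph{The variance bound.} Under $u_0$, the variables $\lambda_x=\exp(hw_x/\sigma^2-h^2/(2\sigma^2))$ are independent, with mean $1$ and second moment $e^{h^2/\sigma^2}$. We have $\mathcal L(u_0+h1_W)=\prod_{x\in W}\lambda_x$. Assign the inner pixels of each lattice segment to its left or lower end. Let $L_{v,\tau}$ be the product of the $\lambda_x$ over the pixel $v$, omitted if $v=i$, and over the pixels assigned to $v$ on the segments indicated by $\tau$. There are at most $8B$ factors. So Proposition~\ref{prop:path} applies with $\varepsilon^2=e^{8Bh^2/\sigma^2}-1\le Ch^2/\sigma^2$, once $a\le c\sigma$. After multiplying by the independent factors of the stem, we obtain a signed measure $\mu$ of mass one such that
\[
\Lambda_0=\sum_\gamma\mu(\gamma)\,\mathcal L\big(u_0+h1_{W_\gamma\setminus\{i\}}\big)\quad\text{satisfies}\quad\EE[\Lambda_0^2]\le1+C|h|/\sigma.
\]
Since $i$ is the last pixel of every wire, both $W_\gamma$ and $W_\gamma\setminus\{i\}$ give images of $\Mm_k$. These two images differ by $h$ at $i$. We apply Lemma~\ref{lem:bar} to
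\[
\Lambda=\Lambda_0(\lambda_i-1)=\sum_\gamma\mu(\gamma)\Big(\mathcal L\big(u_0+h1_{W_\gamma}\big)-\mathcal L\big(u_0+h1_{W_\gamma\setminus\{i\}}\big)\Big).
\]
As $\Lambda_0$ is independent of $\lambda_i$, this gives
\[
\Var(\hat u_i)\ge\frac{h^2}{(1+C|h|/\sigma)(e^{h^2/\sigma^2}-1)}\ge(1-Ca/\sigma)\,\sigma^2.
\]
Finally, at most $12n$ pixels have a neighborhood that leaves the grid, and a pair of adjacent pixels lies in at most $42$ neighborhoods. We take $c<1/C$ and sum over the remaining pixels. \qed
\end{proof}

\section{Minimax risk with and without bias}

Let $\mathcal H_n(a)$ be the set of images on the $n\times n$ grid with two zones of at least $N/4$ pixels, a jump of height $a$, and $\Per(u_0)\le4n$. Let $\mathcal R_n(a)$ be the minimax risk on $\mathcal H_n(a)$ over all estimators. Let $\mathcal R_n^{\mathrm{unb}}(a)$ be the minimax risk over the estimators that are unbiased on $\Mm_2$.

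\begin{corollary}\label{cor}
There are absolute constants $0<c<C$ such that, for fixed $a,\sigma>0$ and $n\to\infty$:
\begin{enumerate}
\item[(i)] $\mathcal R_n(a)=\Theta(n)$ for every $a$;
\item[(ii)] $\mathcal R_n^{\mathrm{unb}}(a)=\Theta(n)$ if $a\ge C\sigma$;
\item[(iii)] $\mathcal R_n^{\mathrm{unb}}(a)=\Theta(n^2)$ if $a\le c\sigma$, and more precisely
\[
(1-Ca/\sigma-o(1))\,\sigma^2n^2\le\mathcal R_n^{\mathrm{unb}}(a)\le\sigma^2n^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is standard, and we recall the argument. The edge between two zones is a single self-avoiding path or loop of the dual grid. So $\mathcal H_n(a)$ lies in a union of $e^{O(n)}$ planes. The least-square estimator on this union satisfies $\|\hat u-u_0\|^2\le2\langle w,\hat u-u_0\rangle$. Its error is thus at most twice the largest norm of the projections of $w$ on $e^{O(n)}$ subspaces of dimension at most three. A union bound gives a risk $O(n)$.

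For the lower bound, take the value $0$ to the left of a middle column, the value $a$ to its right, and independent uniform values in $\{0,a\}$ on it. These images lie in $\mathcal H_n(a)$ for large $n$. Each pixel of the column adds the same positive amount to the Bayes risk.

Part (ii) follows from (i) and Theorem~\ref{th:high}, with $k=2$, $\Delta=4$ and $\eta=1/3$, since $\mathcal H_n(a)\subset\Cc_2(a)$ for large $n$. Part (iii) follows from Theorem~\ref{th:low} and from the estimator $\hat u=f$. \qed
\end{proof}

\section{Conclusion}

For images with a known number of large and well separated zones, the statistical bias can be removed entirely, at a cost in risk proportional to the length of the edges. At low contrast on the planar grid, removing it restores nearly all the noise, although biased methods still denoise. Both thresholds are independent of the resolution.

Several questions remain. Our two thresholds are far apart, and we do not prove that a single critical contrast separates the orders $n$ and $n^2$. The estimator establishes feasibility and is too costly for practical use. Theorem~\ref{th:high} requires all the zones to have separated values, including those that are not adjacent. Finally, Theorem~\ref{th:low} uses an exactly zero bias, and does not describe the variance attainable when a small bias is tolerated.

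\begin{thebibliography}{99}

\bibitem{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36(4):1726--1757, 2008.

\bibitem{ASW} E.~Arias-Castro, J.~Salmon, and R.~Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. \emph{SIAM J. Imaging Sci.}, 5(3), 2012.

\bibitem{Barankin} E.~W. Barankin. Locally best unbiased estimates. \emph{Ann. Math. Statist.}, 20(4):477--501, 1949.

\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres. Unpredictable paths and percolation. \emph{Ann. Probab.}, 26(3):1198--1211, 1998.

\bibitem{BBRS} E.-M. Brinkmann, M.~Burger, J.~Rasch, and C.~Sutour. Bias reduction in variational regularization. \emph{J. Math. Imaging Vision}, 59, 2017.

\bibitem{CG} S.~Chatterjee and S.~Goswami. New risk bounds for 2D total variation denoising. \emph{IEEE Trans. Inform. Theory}, 67(6), 2021.

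\bibitem{DPS} C.-A. Deledalle, N.~Papadakis, and J.~Salmon. On debiasing restoration algorithms: applications to total-variation and nonlocal-means. In \emph{SSVM}, 2015. arXiv:1503.01587.

\bibitem{CLEAR} C.-A. Deledalle, N.~Papadakis, J.~Salmon, and S.~Vaiter. CLEAR: Covariant least-square refitting with applications to image restoration. \emph{SIAM J. Imaging Sci.}, 10(1), 2017.

\bibitem{DSH} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51(4), 2023.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{HR} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{COLT}, 2016.

\bibitem{Jung} A.~Jung, Z.~Ben-Haim, F.~Hlawatsch, and Y.~C. Eldar. Unbiased estimation of a sparse vector in white Gaussian noise. \emph{IEEE Trans. Inform. Theory}, 57(12), 2011. arXiv:1005.5697.

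\bibitem{Fission} J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas. Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.}, 120, 2025.

\bibitem{ROF} L.~I. Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.

\bibitem{TBG} K.~Temme, S.~Bravyi, and J.~M. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.}, 119:180509, 2017.

\bibitem{Zhang} T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

\end{thebibliography}

\end{document}
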